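# A Computational Threshold for the Number of Negatives in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Analyses of the number of negatives $k$ in contrastive learning usually assume that the contrastive loss has been minimized. We ask how many negatives are needed for a good representation to be *found efficiently*. We work in the latent class model with $N$ classes, where a fraction $\alpha$ of the negatives that collide with the anchor's class is filtered out. Our only assumption on the classes is that a supervised statistical query learner can tell any two of them apart slightly better than chance, even after bounded reweighting.

We prove a threshold at $k\alpha^2=N^2$. For any fixed $\gamma>0$, if $k\alpha^2\gtrsim(N/\epsilon)^{2+\gamma}$, a polynomial-time algorithm finds a representation with downstream loss $\epsilon$, using contrastive data alone. This number of negatives does not depend on the input dimension, the model size or the learner's advantage. If $k\alpha^2\le N^{2-\gamma}$, then relative to an oracle every algorithm needs superpolynomial time. We also describe the cost below the threshold. It is $2^{N^{\Theta(1)}}$ for every $k$ when no collisions are removed, $2^{N^{\Theta(1/k)}}$ for few collision-free negatives, and quasi-polynomial from $k=\log N$ up to the threshold.

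## 1 Introduction

In noise contrastive estimation (NCE), a learner sees an anchor, a similar example and $k$ negative examples. From such tuples it must produce a representation on which a linear classifier is accurate. Ash, Goel, Krishnamurthy and Misra (2021) asked how $k$ affects the outcome. They identified two forces: the negatives should *cover* the concepts in the data, and they should not *collide* with the concept of the anchor. Their bound suggested that $k$ should grow with the number of concepts $N$, and in their language experiments removing collisions improved accuracy. They also called for a theory that accounts for the inductive bias of the model.

Later work showed that the collision penalty can be removed from such bounds. With balanced, disjoint classes, the minimizer of the population loss does not depend on $k$ at all (Awasthi et al., 2022). So one may wonder whether coverage and collisions are obstacles to learning, or only features of one analysis.

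We show that both are obstacles once computation is taken into account. Suppose that some training procedure would make progress on the classes if it had labels. *How many negatives, and of what quality, allow us to learn the classes efficiently without labels?*

**Our contributions.** We answer this question for statistical query procedures, up to an arbitrarily small loss in the exponent of $N$. Let $\alpha$ be the fraction of collisions removed. Theorems 1 and 2 place the boundary of polynomial time at

$$k\alpha^2=N^{2\pm o(1)}.$$

The table summarizes our bounds for a fixed target loss and a weak learner whose parameters are polynomial in $N$. The upper bounds use the learner as a black box. The lower bounds hold relative to an oracle, so they apply to every black-box method, whatever loss it minimizes.

| Negatives | Sufficient time | Necessary time |
|---|---|---|
| $\alpha=0$, any $k$ | $2^{O(N\log N)}$ | $2^{N^{\Omega(1)}}$ |
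| $\alpha=1$, $1\le k\le c\sqrt{\log N}$ | $2^{N^{O(1/k)}}$ | $2^{N^{\Omega(1/k)}}$ |
| $\alpha=1$, $\log N\le k\le N^{2-\gamma}$ | $N^{O(\log^2N)}$ | $N^{\Omega(\gamma\sqrt{\log N})}$ |
| $\alpha=1$, $k\ge N^{2+\gamma}$ | $N^{O(1/\gamma^2)}$ | |

**Related work.** The latent class model is due to Saunshi et al. (2019). The dependence of its transfer bounds on $k$ was studied by Ash et al. (2021), Nozawa and Sato (2021), Bao et al. (2022) and Awasthi et al. (2022). Li et al. (2026) and Hieu and Ledent (2026) give recent consistency and generalization bounds, and Chuang et al. (2020) correct the loss for collisions. These results do not bound the time needed to find the representation. The link between positive pairs and least squares that we use appears in related forms in Lee et al. (2021), Tosh et al. (2021) and HaoChen et al. (2021).

The closest computational results concern co-training with two classes. Blum and Mitchell (1998) learn from conditionally independent views, given a weakly useful initial predictor. Balcan and Blum (2010) remove the initial predictor for halfspaces. Our difficulties arise from the growth of $N$. In reinforcement learning, Golowich et al. (2024) and Rohatgi and Foster (2025) give cryptographic evidence that regression on pairs can be harder than ordinary regression. Hiding a class behind a key that labeled data would reveal, as our lower bound does, is in the spirit of the former paper. We credit other techniques where they are used.

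## 2 Setup and Algorithm

**Notation.** There are $N\ge2$ equally likely classes. Class $c$ has a distribution $\mathcal D_c$ on the input space $\mathcal X$, and $\mathcal D$ is the mixture. The supports may overlap. Unless indicated, expectations are over a uniform class and an input from it, and $1_c$ is the indicator that this class is $c$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the $L^2$ norm and $\|\cdot\|$ for the operator norm. Logarithms are in base two.

**NCE data.** Fix a known $\alpha\in[0,1]$. A tuple $(x,x^+,x^-_{1:k})$ is generated from a uniform class $c$, which is not revealed. Given $c$, all entries are independent, $x,x^+\sim\mathcal D_c$, and

$$x_i^-\sim\mathcal D_c^-:=\mathcal D-\frac{\alpha}{N-1}(\mathcal D_c-\mathcal D).$$

Thus a negative collides with probability $(1-\alpha)/N$, and otherwise comes from a uniformly random other class. The case $\alpha=0$ is the model that Ash et al. analyze. The case $\alpha=1$ models the collision-free sampling in their experiments.

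**Downstream supervised learning task.** With $\mathbf e_c$ the $c$-th basis vector, we evaluate a representation $f$ by

$$\mathcal L_{\rm sq}(f)=\inf_W\ \mathbb E\,|Wf(x)-\mathbf e_c|^2 .$$

If a score vector $g$ misclassifies $c$, then $|g-\mathbf e_c|^2\ge1/2$. The multiclass hinge loss of $2g$ is at most $\max(0,2\sqrt2|g-\mathbf e_c|-1)\le2|g-\mathbf e_c|^2$. Hence the error of the best linear classifier, and the supervised hinge loss of Ash et al., are both at most $2\mathcal L_{\rm sq}(f)$.

**Inductive bias.** We describe the available model and optimizer by a weak learning condition, as in smooth boosting (Servedio, 2003).

**Definition 1 (Smooth task).** A distribution $P$ on $\mathcal X\times\{\pm1\}$ with equally likely labels is a *$\Lambda$-smooth task* if $P(\cdot\mid+1)\le\Lambda\mathcal D_c$ and $P(\cdot\mid-1)\le\Lambda\mathcal D_{c'}$ for some $c\ne c'$.

**Definition 2 (Weak learner).** A statistical query algorithm (Kearns, 1998) submits functions $\phi:\mathcal X\times\{\pm1\}\to[-1,1]$. An answer is *valid* if it is within $\tau$ of $\mathbb E_P\phi$. The algorithm is a *$(\Lambda,T,\tau)$-weak learner* if:

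- On every $\Lambda$-smooth task $P$, and under any adaptive choice of valid answers, it returns with probability at least $2/3$ a function $g:\mathcal X\to[-1,1]$ with $\mathbb E_P[y\,g(x)]\ge\tau$.
- On any answers it halts within time $T$, and its queries and output can be evaluated in time $T$.

Gradient descent on any architecture is a statistical query algorithm, provided its gradients are bounded and it tolerates small errors in them. We count real arithmetic at unit cost. The running time of a representation learner includes reading its data and evaluating its output $f$ once.

**NCE algorithm.** The algorithm maintains a feature vector $\Phi(x)$, initially $(1,0,\dots,0)\in\mathbb R^N$. For a small $\lambda>0$ it greedily decreases the objective

$$r(\Phi)=1-\frac1N\operatorname{tr}(G^{-1}B),\qquad G=\mathbb E[\Phi(x)\Phi(x)^\top]+\lambda I,\qquad B=\mathbb E[\Phi(x)\Phi(x^+)^\top].$$

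Each round has four steps, which Appendix B specifies in full.

1. **Compress.** Map $\Phi$ to the $N$ whitened directions in which positive pairs agree most. Call the result $f$.
2. **Locate.** Use the negatives to list guesses for the scaled class means $a_c=\mathbb E[1_cf]$.
3. **Probe.** For each pair of guesses, run the weak learner on the region where both classes appear likely. Answer its queries as though the labels were fair coins. Form candidate features from the functions it submits.
4. **Select.** Append to $\Phi$ the candidate with the smallest estimated value of $r$.

The output is the compression of the final $\Phi$.

## 3 Theoretical Overview

We now state the results and explain the proofs, which are given in the appendix.

**Theorem 1 (Polynomial time above the threshold).** *For every $\gamma\in(0,1]$ there is a constant $C_\gamma$ with the following property. Let $\epsilon\in(0,1)$, suppose we are given a $(1000N/\epsilon,T,\tau)$-weak learner, and suppose*

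$$k\alpha^2\ge C_\gamma\,(N/\epsilon)^{2+\gamma}.$$

*Then the algorithm runs in time $C_\gamma\alpha^{-2}\big(NT/(\epsilon\tau)\big)^{O(1/\gamma^2)}$. With probability at least $0.9$, it returns $f:\mathcal X\to\mathbb R^N$ with $\mathcal L_{\rm sq}(f)\le\epsilon$. The scaled mean classifier $(a_c\cdot f)_c$ attains this bound.*

The condition on $k$ involves neither $T$ nor $\tau$. In contrast, to read the anchor's class off the average of one weak feature over the negatives, one would need $k\alpha^2$ of order $N^2/\tau^2$.

**Theorem 2 (Hardness below the threshold).** *Fix $\gamma\in(0,1]$, and let $N$ be a sufficiently large power of two. In each case below there is a distribution over oracles and instances with disjoint class supports. All these instances share one $(N^2,T,\tau)$-weak learner, which uses the oracle and has $T,1/\tau\le N^C$ for an absolute constant $C$. Every oracle algorithm with running time at most $M$ returns, with probability at least $0.9$, a representation on which all linear classifiers have error at least $0.7$. We may take:*

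- *(a) $M=\exp(\Omega(N^{1/40}))$ if $\alpha=0$, for every $k$;*
- *(b) $M=\exp(\Omega(N^{1/(20k+40)}))$ if $k+2\le\sqrt{\log N}/50$, for every $\alpha$;*
- *(c) $M=N^{\Omega(\gamma\sqrt{\log N})}$ if $k\alpha^2\le N^{2-\gamma}$.*

These instances satisfy the weak learning hypothesis of Theorem 1 whenever $\epsilon\ge1000/N$. Theorem 1 holds relative to every oracle, so the two theorems meet at the exponent 2. The next result supplies the remaining entries of the table.

**Theorem 3 (Fewer negatives).** *Given the weak learner of Theorem 1, the same guarantee on $f$ can be achieved:*

- *(a) in time $(N/\epsilon)^{O(N)}(T/\tau)^{O(1)}$, for all $k$ and $\alpha$;*
- *(b) in time $(N/\epsilon)^{O(m^2N^{1/m})}(T/\tau)^{O(1)}$, if $\alpha=1$ and $m$ is an integer with $1\le m\le\min(k/2,\log N)$.*

**Remark (Linear classifiers).** Suppose inputs lie in the unit ball of $\mathbb R^d$, and every two classes are separated with margin $\theta$ by a hyperplane through the origin. On every task $|\mathbb E_P[yx]|\ge\theta$. Querying each $yx_i$ and returning the best signed coordinate is therefore a weak learner with $\tau=\theta/(3\sqrt d)$. Theorem 1 learns such classes in time polynomial in $d$, $1/\theta$, $N$ and $1/\epsilon$, with a number of negatives independent of $d$ and $\theta$. No condition on the intra-class variance or on the rank of the class means is needed.

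**Remark (The order of $\Lambda$ is optimal).** Let $\epsilon\le1/4$. Give each class a private point of mass $1-4\epsilon$. Give each pair of classes a shared point, of mass $4\epsilon/(N-1)$ in both. Then every $f$ has $\mathcal L_{\rm sq}(f)\ge2\epsilon$. Yet for $\Lambda=(N-1)/(8\epsilon)$, a smooth task puts at most half its mass on the point its two classes share. Estimating the signed mass of every point with $\tau=1/(8N^2)$ gives a weak learner.

**Why the algorithm works.** The objective $r(\Phi)$ equals the supervised ridge regression loss of $\Phi$. Positive pairs therefore let us *recognize* a useful feature. The difficulty is to *propose* one.

If $r(\Phi)$ is large, the predicted probabilities of some two classes overlap. Reweighting each class by the inverse of its predicted probability makes both look like the same distribution on the overlap. This is the construction of hard-core measures from calibrated predictors (Trevisan et al., 2009; see also Hébert-Johnson et al., 2018). We give the learner label-independent answers, a device from Blum et al. (1994). The learner cannot succeed on such answers, so one of its functions must expose an error in the predictions.

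This reweighting depends on the class means, which positive pairs determine only up to a rotation. Here the negatives enter. They give an unbiased estimate of the anchor's class mean $Na_c$ with variance $O(N^2/(k\alpha^2))$ in each direction. Just above the threshold the total noise is still almost $\sqrt N$, and we deal with it in three stages:

- We group tuples whose classes are close, using a tensor test of Liu and Li (2022).
- We reweight each group by squares of linear forms until it predicts its class at almost every input. Related reweightings are used to round semidefinite hierarchies (Barak et al., 2011, 2017).
- We remove the remaining relative error $N^{-\Omega(\gamma)}$ by a geometric series. The series needs degree about $\log(1/\tau)/(\gamma\log N)$, so it has polynomially many monomials and we can try them all.

### An example in which the negatives hide the classes

The instances of Theorem 2 have a visible part and an encrypted class label. Each class has a secret sign vector $u$. The visible part selects a few coordinates of $u$, each with a sign. Its density is proportional to the square of their signed sum.

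Two properties of this density pull in opposite directions. First, it vanishes whenever the sum is zero. Every dense subset of its support avoids so many possible zeros that it nearly determines $u$. A learner that sees one class, however it has been reweighted, can thus recover the encryption key.

Second, the density is only quadratic in $u$. We take the $N$ secret vectors to be a shift of a $2t$-wise independent family, with the shift set by the key. Then the visible parts of any $t$ entries of a tuple have a law that does not depend on the key. Larger sets of entries do depend on it, but each additional negative damps the dependence by a factor $\alpha/(N-1)$. Summing over subsets of the negatives gives the ratio $k\alpha^2/N^2$.

## 4 Discussion

For black-box learning, the number of negatives needed for efficiency is governed by the number of concepts and the collision rate. This supports the qualitative view of Ash et al., though the worst-case scale is quadratic in $N$ rather than linear. Three limitations suggest further work.

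**The standard objective.** Theorem 2 applies to any black-box optimizer of the usual NCE loss. Theorem 1 uses a different procedure, and we do not show that gradient descent on the usual loss reaches the threshold.

**Natural hard instances.** Our lower bounds are asymptotic and use an oracle. We do not know whether they hold for a natural family such as linear classifiers.

**Data augmentation and filtering.** We assume balanced classes, conditionally independent views and a filter that treats all collisions alike. Any $\alpha>0$ requires some side information about the classes. It would be useful to handle dependent augmentations and input-dependent filters.

## References

- J. Ash, S. Goel, A. Krishnamurthy, D. Misra. Investigating the role of negatives in contrastive representation learning. arXiv:2106.09943, 2021.
- P. Awasthi, N. Dikkala, P. Kamath. Do more negative samples necessarily hurt in contrastive learning? ICML, 2022.
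- M.-F. Balcan, A. Blum. A discriminative model for semi-supervised learning. JACM, 2010.
- H. Bao, Y. Nagano, K. Nozawa. On the surrogate gap between contrastive and supervised losses. ICML, 2022.
- B. Barak, P. Kothari, D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. STOC, 2017.
- B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS, 2011.
- A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. STOC, 1994.
- A. Blum, T. Mitchell. Combining labeled and unlabeled data with co-training. COLT, 1998.
- C.-Y. Chuang, J. Robinson, Y.-C. Lin, A. Torralba, S. Jegelka. Debiased contrastive learning. NeurIPS, 2020.
- I. Diakonikolas, D. Kane. Small covers for near-zero sets of polynomials and learning latent variable models. FOCS, 2020. arXiv:2012.07774.
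- N. Golowich, A. Moitra, D. Rohatgi. Exploration is harder than prediction. FOCS, 2024.
- M. Göös, S. Lovett, R. Meka, T. Watson, D. Zuckerman. Rectangles are nonnegative juntas. SIAM J. Comput., 2016.
- J. HaoChen, C. Wei, A. Gaidon, T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. NeurIPS, 2021.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration. ICML, 2018.
- N. M. Hieu, A. Ledent. A refined generalization analysis for extreme multi-class supervised contrastive representation learning. arXiv:2605.07596, 2026.
- M. Kearns. Efficient noise-tolerant learning from statistical queries. JACM, 1998.
- J. Lee, Q. Lei, N. Saunshi, J. Zhuo. Predicting what you already know helps. NeurIPS, 2021.
- Y. Li, X. Wei, T. Yang, Y. Ying. Statistical consistency and generalization of contrastive representation learning. arXiv:2605.02116, 2026.
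- A. Liu, J. Li. Clustering mixtures with almost optimal separation in polynomial time. STOC, 2022.
- K. Nozawa, I. Sato. Understanding negative samples in instance discriminative self-supervised representation learning. NeurIPS, 2021.
- D. Rohatgi, D. Foster. Necessary and sufficient oracles: toward a computational taxonomy for reinforcement learning. arXiv:2502.08632, 2025.
- N. Saunshi, O. Plevrakis, S. Arora, M. Khodak, H. Khandeparkar. A theoretical analysis of contrastive unsupervised representation learning. ICML, 2019.
- R. Servedio. Smooth boosting and learning with malicious noise. JMLR, 2003.
- C. Tosh, A. Krishnamurthy, D. Hsu. Contrastive learning, multi-view redundancy, and linear models. ALT, 2021.
- L. Trevisan, M. Tulsiani, S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC, 2009.

# Appendix

Appendix A collects two tools. Appendix B proves Theorems 1 and 3, and Appendix C proves Theorem 2. Symbols introduced in an appendix are local to it.

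## A Useful Facts

**Lemma 1.** *Let $A\succeq0$ have rank at most $j$, and let $\hat A$ be symmetric with $\|\hat A-A\|\le\xi$. Let $\Pi$ project onto the top $j$ eigenvectors of $\hat A$. If $vv^\top\preceq A$, then $|(I-\Pi)v|^2\le2\xi$.*

*Proof.* By Weyl's inequality, the remaining eigenvalues of $\hat A$ are at most $\xi$. So for a unit vector $y\in\ker\Pi$ we have $(y\cdot v)^2\le y^\top Ay\le2\xi$. ∎

We also use the following special case of the algorithmic covering theorem of Diakonikolas and Kane (2020).

**Lemma 2.** *There is an absolute constant $C$ with the following property. Let $V$ be a subspace of codimension at most $N$ in the symmetric order-$m$ tensors over $\mathbb R^N$. Let $\rho\in(0,1)$ and $\xi\le(\rho/(2Nm))^{Cm^2}$. Then the set*

$$\{a:\ |a|\le1,\ \ |\langle p,a^{\otimes m}\rangle|\le\xi|p|\ \text{ for all }p\in V\}$$

*has a Euclidean $\rho$-cover whose size and computation time are $(2Nm/\rho)^{O(m^2N^{1/m})}$.*

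## B Proofs of the Upper Bounds

Fix $\gamma\in(0,1]$, with $\gamma=1$ for Theorem 3. Put $n=N/\epsilon$ and

$$\epsilon_0=\lambda=\frac{\epsilon}{250},\quad \eta=\frac{\epsilon_0}{N},\quad Z_0=\frac{\epsilon_0}{N^2},\quad R=\sqrt{\frac{2N}{\epsilon_0}},\quad \kappa=\frac{n^{-\gamma/8}}2,\quad \delta=\kappa\eta .$$

Let $J$ be the least positive integer with $\kappa^J\le\tau/32$, and put

$$U=\frac{2\sqrt NR}{\eta},\qquad \sigma=\frac{\tau Z_0}{32U^J},\qquad \beta=\frac{\sigma}{2R}.$$

Minimality of $J$ gives $n^J\le n(32/\tau)^{8/\gamma}$. Since $U=n^{O(1)}$, each of $N^J$, $1/\sigma$ and $1/\beta$ is at most $(n/\tau)^{O(1/\gamma)}$.

The algorithm runs for $t_{\max}=\lceil4/\sigma^2\rceil+1$ rounds. Every step uses fresh data, and anchors of fresh tuples serve as samples from $\mathcal D$. *With high probability* means with failure probability at most $1/(100t_{\max})$. All features take values in $[-1,1]$, and their number $L$ is at most $N+t_{\max}$.

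### B.1 The objective and the compression step

Let $b_c=\mathbb E[1_c\Phi]$ and $r_c=\min_w\mathbb E(1_c-w\cdot\Phi)^2+\lambda|w|^2$. The minimizing predictor is $q_c=b_c^\top G^{-1}\Phi$. The normal equations give

$$r_c=\mathbb E[(1_c-q_c)1_c]=\frac1N-b_c^\top G^{-1}b_c.\tag{1}$$

Conditional independence gives $B=N\sum_cb_cb_c^\top$, and therefore

$$r(\Phi)=\sum_cr_c .$$

In particular, $r(\Phi)\in[0,1]$, and appending a feature never increases it.

Call $\psi:\mathcal X\to[-1,1]$ *useful* if $|\mathbb E[(1_c-q_c)\psi]|>\sigma$ for some $c$. Optimizing only the new coefficient shows that appending a useful feature decreases $r$ by at least $\sigma^2/(1+\lambda)\ge\sigma^2/2$.

**Lemma 3 (Compression).** *In time $\operatorname{poly}(1/\sigma)$, we can find a matrix $W$ such that, with high probability, $f=W\Phi\in\mathbb R^N$ and $a_c=\mathbb E[1_cf]$ satisfy*

$$\mathbb E[ff^\top]\preceq2I,\qquad |a_c|\le1,\qquad \sup_x|q_c(x)-a_c\cdot f(x)|\le\sigma .$$

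*Here the time excludes evaluations of $\Phi$, of which there are $\operatorname{poly}(1/\sigma)$.*

*Proof.* Take symmetric estimates $\hat G,\hat B$ with operator norm error at most $\xi\le\lambda/2$. Then $\hat G\succeq G/2$. Let the columns of $V$ be the top $N$ eigenvectors of $\hat G^{-1/2}\hat B\hat G^{-1/2}$, and set $W=V^\top\hat G^{-1/2}$.

We have $\mathbb E[ff^\top]\preceq2W\hat GW^\top=2I$. By Cauchy–Schwarz, $|a_c|\le\sqrt{2/N}\le1$.

The matrix $B$ has rank at most $N$ and dominates $b_cb_c^\top$. Lemma 1, with error $2\xi/\lambda$, gives $|(I-VV^\top)\hat G^{-1/2}b_c|^2\le4\xi/\lambda$. Hence

$$|W^\top Wb_c-G^{-1}b_c|\le\frac{\sqrt{8\xi}}{\lambda}+\frac{2\xi\sqrt L}{\lambda^2}.$$

Since $a_c\cdot f=(W^\top Wb_c)\cdot\Phi$ and $|\Phi|\le\sqrt L$, it suffices to take $\xi=\sigma^{O(1)}$. Hoeffding's inequality provides this accuracy. ∎

### B.2 Finding a useful feature

**Definition 3 (Hint).** A *hint* is a pair $(a,e)$, where $a\in\mathbb R^N$, $|a|\le1$, and $e\ge0$ is a function computable from $f(x)$ in time $\operatorname{poly}(N)$. It is *good for $c$* if $\|e\|_2\le\delta$ and the exceptional set

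$$X_c=\{x:\ |f(x)|\le R,\ \ |(a_c-a)\cdot f(x)|>e(x)\}$$

has $\mathcal D$-mass at most $\beta$. The *score* of the hint is

$$h=(a\cdot f)\,\mathbf 1\big[\,|f|\le R,\ \ a\cdot f\ge\eta+e/\kappa\,\big].$$

A score takes values in $\{0\}\cup[\eta,R]$.

Given a list of hints, the probing step does the following for every ordered pair of scores $h,h'$, including equal ones. Let $\nu=\min(h,h')$, and write $\mathbb E_\nu\phi=\mathbb E[\nu\phi]/\mathbb E\nu$.

Run the weak learner $O(\log t_{\max})$ times. Answer each query $\phi$ by an empirical estimate of $\frac12\mathbb E_\nu[\phi(\cdot,1)+\phi(\cdot,-1)]$, or by $0$ if the estimate is undefined. We call these *null runs*. If $\mathbb E\nu\ge Z_0$, then polynomially many fresh samples per query make all estimates in a run accurate to $\tau/2$, with probability at least $0.9$.

Collect the constant function $1$, the functions $\phi(\cdot,\pm1)$ for all queries $\phi$, and all outputs $g$. The candidates are

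$$\mathbf 1[h\ge\max(1/2,h')]\qquad\text{and}\qquad \varphi\cdot\frac{\nu}{h_*}\prod_{l=1}^j\frac{\eta f_{i_l}}{Rh_*}.\tag{2}$$

Here $\varphi$ is a collected function, $h_*\in\{h,h'\}$, $0\le j<J$ and $i_1,\dots,i_j\in[N]$. Candidates of the second kind are defined to be zero where $\nu=0$. All candidates take values in $[-1,1]$.

For the next two lemmas, assume that the list contains a good hint $(\hat a_c,e_c)$ for every class $c$. Let $h_c$ be its score, and let $\nu_{cc'}=\min(h_c,h_{c'})$.

**Lemma 4 (Large loss forces overlap).** *Suppose that no candidate of the first kind is useful, and that $\mathbb E\nu_{cc'}<Z_0$ for all $c\ne c'$. Then $r(\Phi)\le\epsilon/2$.*

*Proof.* Let $\chi_c=\mathbf 1[h_c\ge1/2]$ and $\chi=\sum_c\chi_c$. We will show that $\chi_c$ is close to $1_c$.

Let $V=\sum_{c\ne c'}\nu_{cc'}$, summed over ordered pairs, so that $\mathbb EV\le\epsilon_0$. Since $\chi(\chi-1)\le2V$ and $\chi^2\le1+2\chi(\chi-1)$, we have $\|\chi\|_2^2\le2$.

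Put $d_c=2\eta+2e_c/\kappa$ and $d=\sum_cd_c$. Then $\|d\|_2\le4N\eta=4\epsilon_0$. By Lemma 3, the definition of the score, and $\sigma\le\eta$,

$$q_c\le h_c+d_c\qquad\text{whenever }|f|\le R\text{ and }x\notin X_c.\tag{3}$$

On $X_c$ we have $q_c\le2R$.

*False alarms.* For $c\ne c'$, let $\psi=\mathbf 1[h_c\ge\max(1/2,h_{c'})]$. Then $\psi\le\chi_c\le\psi+2\nu_{cc'}$. Where $\psi=1$, we have $|f|\le R$ and $h_{c'}=\nu_{cc'}$. As $\psi$ is not useful, (3) gives

$$\mathbb E[1_{c'}\chi_c]\le\sigma+\mathbb E[q_{c'}\psi]+2\,\mathbb E\nu_{cc'}\le\sigma+2R\beta+3\,\mathbb E\nu_{cc'}+\mathbb E[\chi_cd_{c'}].$$

Summing over pairs,

$$A:=\sum_{c\ne c'}\mathbb E[1_{c'}\chi_c]\le2N^2\sigma+3\epsilon_0+\|\chi\|_2\|d\|_2\le10\epsilon_0 .$$

*No alarm.* The function $\sum_cq_c$ is the ridge predictor of the constant $1$, which is itself a feature. Therefore $\|1-\sum_cq_c\|_2^2\le\lambda$. The union of $\{|f|>R\}$ and all the sets $X_c$ has mass at most $2\epsilon_0$.

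Outside this union, suppose that $\sum_cq_c\ge7/8$, $d\le1/8$ and $\chi=0$. Then (3) gives $\sum_ch_c\ge3/4$, and so

$$V\ge2\Big(\sum_ch_c-\max_ch_c\Big)\ge\frac12 .$$

Markov's inequality now yields $\Pr[\chi=0]\le(2+64+32+2)\epsilon_0=100\epsilon_0$.

*Conclusion.* If the indicator of the true class is zero, then either $\chi=0$ or there is a false alarm. Hence

$$\sum_c\|1_c-\chi_c\|_2^2\le2A+\Pr[\chi=0]\le120\epsilon_0 .$$

Each $\chi_c$ is a candidate of the first kind. By (1) and $\|1_c-q_c\|_2^2\le r_c$,

$$r_c\le\mathbb E[(1_c-q_c)(1_c-\chi_c)]+\sigma\le\tfrac12r_c+\tfrac12\|1_c-\chi_c\|_2^2+\sigma .$$

Thus $r(\Phi)\le120\epsilon_0+2N\sigma\le\epsilon/2$. ∎

**Lemma 5 (Overlap yields a useful feature).** *If $Z:=\mathbb E\nu_{cc'}\ge Z_0$ for some $c\ne c'$, then with high probability some candidate is useful.*

*Proof.* Write $\nu=\nu_{cc'}$. On $\{\nu>0\}$ define

$$u=\frac{(a_c-\hat a_c)\cdot f}{h_c},\qquad \omega=\frac{\nu}{h_c}\sum_{j<J}(-u)^j ,$$

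and set both to zero elsewhere. Then $|u|\le U$ and $|\omega|\le U^J$. Outside $X_c$ we have $|u|\le\kappa\le1/2$. So the weight $\tilde\omega=\omega\,\mathbf 1[x\notin X_c]$ lies in $[0,2]$. Since $a_c\cdot f=h_c(1+u)$ on $\{\nu>0\}$,

$$(a_c\cdot f)\,\omega=\nu\,\big(1-(-u)^J\big).$$

Let $\varphi$ be a collected function, and suppose that none of its candidates is useful. Expanding the powers of $u$ writes $\omega\varphi$ as a linear combination of candidates (2). The absolute values of the coefficients sum to at most $\sum_{j<J}U^j\le U^J$.

Starting from $\mathbb E[1_c\tilde\omega\varphi]$, we make four replacements:

- $\tilde\omega$ by $\omega$, at cost $\beta U^J$;
- $1_c$ by $q_c$, at cost $\sigma U^J$, because no candidate is useful;
- $q_c$ by $a_c\cdot f$, at cost $\sigma U^J$, by Lemma 3;
- $(a_c\cdot f)\omega$ by $\nu$, at cost $\mathbb E[\nu|u|^J]\le\kappa^JZ+R\beta U^J$.

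Therefore

$$\big|\mathbb E[1_c\tilde\omega\varphi]-\mathbb E[\nu\varphi]\big|\le\kappa^JZ+3\sigma U^J\le\frac{\tau Z}8.\tag{4}$$

We may assume that (4) holds for $\varphi=1$, since otherwise a useful candidate already exists. Then $Z_c:=\mathbb E[1_c\tilde\omega]\ge Z/2$. The probability measure $P_+=\tilde\omega\,\mathcal D_c/(NZ_c)$ has density at most $4/(NZ_0)=1000N/\epsilon$ with respect to $\mathcal D_c$. Define $P_-$ from $c'$ in the same way. These two measures are the conditionals of a smooth task $P$, which does not depend on the null runs.

Applying (4) to both $\varphi$ and $1$ gives

$$|\mathbb E_{P_\pm}\varphi-\mathbb E_\nu\varphi|\le\tau/4\tag{5}$$

for every collected $\varphi$ that has no useful candidate.

Couple a null run with a run in which each answer that is invalid for $P$ is replaced by the exact value. The second run receives only valid answers. So, with probability at least $2/3-0.1>1/2$, it returns $g$ with $\mathbb E_P[yg]\ge\tau$ and all estimates in the null run are accurate.

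Suppose that on this event the null run produces no useful candidate. By (5), all its answers are within $3\tau/4$ of their values under $P$, so the two runs coincide. But (5) also gives

$$\mathbb E_P[yg]=\tfrac12\big(\mathbb E_{P_+}g-\mathbb E_{P_-}g\big)\le\tau/4,$$

a contradiction. Thus each null run produces a useful candidate with probability at least $1/2$, independently of the others. ∎

**Proposition 6 (Reduction to hints).** *Suppose that in each round, with high probability, we can list in time $H$ a set of hints containing a good hint for every class. Then the algorithm runs in time $\operatorname{poly}(H,T,1/\sigma)$. With probability at least $0.9$, its output satisfies $\sum_c\|1_c-a_c\cdot f\|_2^2\le\epsilon$.*

*Proof.* There are $O(H^2TN^J\log t_{\max})$ candidates per round. Each is computed from the earlier features and one function of the learner. So $\Phi$ can be evaluated, one feature after another, in time $\operatorname{poly}(T,1/\sigma)$.

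Since $G\succeq\lambda I$, Hoeffding's inequality lets us estimate $r(\Phi,\psi)$ within $\sigma^2/8$ for all candidates $\psi$, with high probability. While $r(\Phi)>\epsilon/2$, Lemmas 4 and 5 provide a useful candidate. The selected candidate then decreases $r$ by at least $\sigma^2/4$. This cannot happen $t_{\max}$ times, so $r(\Phi)\le\epsilon/2$ at the end.

By Lemma 3, the loss of the output is at most $(\sqrt{\epsilon/2}+\sqrt N\sigma)^2\le\epsilon$. The failure probabilities sum to less than $0.1$. ∎

### B.3 Hints from few negatives

Given a negative $x^-$ and a fresh sample $x'\sim\mathcal D$, define

$$Y=\frac{f(x')}N+\frac{N-1}{N\alpha}\big(f(x')-f(x^-)\big).$$

Using the definition of $\mathcal D_c^-$, the bound $\mathcal D_c^-\le\frac N{N-1}\mathcal D$, and Lemma 3, we get

$$\mathbb E[Y\mid c]=a_c,\qquad \operatorname{Cov}(Y\mid c)\preceq4\alpha^{-2}I.\tag{6}$$

Different negatives of one tuple give estimates that are independent given $c$.

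*Proof of Theorem 3.* Let $\delta'=\delta/\sqrt{2N}$. If $|a|\le1$ and $|a-a_c|\le\delta'$, then $(a,\delta'|f|)$ is a good hint for $c$. Projection onto the unit ball does not increase the distance to $a_c$. By Proposition 6, it therefore suffices to compute a $\delta'$-cover of $\{a_c\}$.

For (a), use a grid of size $n^{O(N)}$.

For (b), let $A=\sum_ca_c^{\otimes m}(a_c^{\otimes m})^\top$, an operator of rank at most $N$ on symmetric tensors. By (6),

$$A=N\,\mathbb E\big[(Y_1\otimes\dots\otimes Y_m)(Y_{m+1}\otimes\dots\otimes Y_{2m})^\top\big].$$

Also $\mathbb E[|Y|^2\mid c]\le5N$. Take $\xi$ as in Lemma 2, with $\rho=\delta'$. By Chebyshev's inequality, $n^{O(m^2)}t_{\max}$ tuples estimate $A$ within $\xi^2/2$ with high probability.

Let $V$ be the orthogonal complement of the top $N$ eigenvectors of the estimate. Lemma 1 gives $|\langle p,a_c^{\otimes m}\rangle|\le\xi|p|$ for all $p\in V$ and all $c$. Lemma 2 then supplies the cover. ∎

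### B.4 Hints above the threshold

Set

$$m=\lceil6/\gamma\rceil,\qquad K=(4N)^{1/m},\qquad \rho=\frac{\delta}{\sqrt{3K}},\qquad s=\frac{\rho}{20\sqrt m\,N^{1/m}}.$$

Choose an odd $\ell=O_\gamma(\log n)$ such that

$$8Ne^{-\ell/4}(2R/s)^{2m}\le s^2.\tag{7}$$

From the negatives of each tuple, form $m(\ell+2)$ disjoint groups of size $\lceil4/(\alpha s)^2\rceil$. This uses

$$O_\gamma\big(\alpha^{-2}N^{3/m}\delta^{-2}\log n\big)=O_\gamma\big(\alpha^{-2}n^{2+3\gamma/4}\log n\big)$$

negatives, which the hypothesis of Theorem 1 provides. From now on $Y_j$ denotes the average of the estimates in group $j$. Given the class $c$, the $Y_j$ are independent, with mean $a_c$ and covariance at most $s^2I$. In particular, $\mathbb E[|Y_j|^2\mid c]\le2$.

Call two classes *far* if $|a_c-a_{c'}|\ge\rho$.

**Lemma 7 (Matching tuples).** *Using $O_\gamma(n^{O(m)}t_{\max})$ tuples, we can with high probability construct a test on pairs of tuples with the following properties. It reads only the first $m\ell$ groups. It accepts two tuples of the same class, and rejects two tuples of far classes, except with probability $e^{-\ell/4}$ in each case.*

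*Proof.* For two tuples of classes $c,c'$, put $\Delta=a_c-a_{c'}$ and

$$Q=(Y_1-Y_1')\otimes\dots\otimes(Y_m-Y_m').$$

Given the classes, $\mathbb EQ=\Delta^{\otimes m}$ and $\mathbb E[QQ^\top]\preceq(|\Delta|^2+2s^2)^mI$.

The matrix $\sum_{c,c'}\Delta^{\otimes m}(\Delta^{\otimes m})^\top$ has rank at most $N^2$. It equals $N^2\,\mathbb E[Q\tilde Q^\top]$, where $\tilde Q$ is formed from $m$ other groups of the same two tuples. Estimate it within $s^{2m}/2$, and let $\Pi$ project onto the top $N^2$ eigenvectors of the estimate. By Lemma 1,

$$|(I-\Pi)\Delta^{\otimes m}|\le s^m\quad\text{for all }c,c'.$$

The basic test accepts if $|\Pi Q|\le3N(\sqrt2s)^m$. If $c=c'$, then $\mathbb E|\Pi Q|^2\le N^2(2s^2)^m$, so it accepts with probability at least $8/9$.

Suppose instead that $|\Delta|\ge\rho$, and let $v=\Delta/|\Delta|$. By Chebyshev's inequality, all $m$ factors $v\cdot(Y_j-Y_j')$ are at least $|\Delta|/2$, except with probability $8ms^2/\rho^2\le0.02$. The variable $\langle Q,(I-\Pi)v^{\otimes m}\rangle$ has second moment at most $2^ms^{2m}$. Since $|\Delta|/4\ge7s$, its absolute value exceeds $(|\Delta|/4)^m$ with probability less than $0.01$. Outside these events,

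$$|\Pi Q|\ge\langle Q,\Pi v^{\otimes m}\rangle\ge(|\Delta|/2)^m-(|\Delta|/4)^m\ge(\rho/4)^m>3N(\sqrt2s)^m .$$

So the basic test errs with probability at most $1/9$ in either case. Take the majority of $\ell$ copies on disjoint groups, and apply Hoeffding's inequality. ∎

Fix a reference tuple together with its group averages. Let $w(c')$ be the probability that a fresh tuple of class $c'$ is matched to it. Call the reference *good for $c$* if

$$w(c)\ge\tfrac12\qquad\text{and}\qquad\sum_{c'\text{ far from }c}w(c')\le4Ne^{-\ell/4}.$$

By Lemma 7 and Markov's inequality, a tuple of class $c$ is good for $c$ with probability at least $1/2$. We draw $O(N\log(Nt_{\max}))$ references, so that with high probability every class has a good one.

Given the class of a fresh tuple, its last $2m$ groups are independent of the outcome of the test. For $j\le2m$ and any $j$ of those groups,

$$\sum_{c'}w(c')\,a_{c'}^{\otimes j}=N\,\mathbb E\big[\mathbf 1[\text{match}]\,Y_{i_1}\otimes\dots\otimes Y_{i_j}\big].\tag{8}$$

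We estimate these moments for every reference, to accuracy $(s/(RN))^{Cm}$ for a large absolute constant $C$.

Matching controls the error of a prediction only on average over inputs. The last lemma turns this into control at almost every input.

**Lemma 8 (Pointwise hints).** *From a reference that is good for $c$, and the estimates of (8), we can list $O_\gamma\big((\beta^{-1}\log(Nt_{\max}))^m\big)$ hints. With probability at least $1-1/(1000Nt_{\max})$, one of them is good for $c$.*

*Proof.* We build a tree with levels $0,\dots,m-1$. A node at level $i$ carries a polynomial $p$ on $\mathbb R^N$ that is a product of $i$ affine forms. The root carries $p=1$. Let $w_p$ be the distribution on classes proportional to $w(c')p(a_{c'})^2$.

At each node, use the estimated moments to compute an estimate $\hat a$ of the mean of $a_{c'}$ under $w_p$, projected onto the unit ball. Also compute a positive semidefinite estimate $\hat\Sigma$ of

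$$\Sigma=\mathbb E_{c'\sim w_p}\big[(a_{c'}-\hat a)(a_{c'}-\hat a)^\top\big].$$

Undefined estimates are set to zero. The node outputs the hint $(\hat a,e)$, where

$$e(x)^2=K\big(f(x)^\top\hat\Sigma f(x)+s^2\big).$$

For each level, draw $O_\gamma(\beta^{-1}\log(Nt_{\max}))$ fresh inputs and keep those with $|f(x)|\le R$. A node above the last level has one child for each input $x$ kept at its level. The child carries the polynomial $p(a)\,\big((a-\hat a)\cdot f(x)\big)$.

*Accuracy.* Call a node at level $i$ *relevant* if $p(a_c)^2\ge s^{2i}$. At such a node the normalizing constant of $w_p$ is at least $s^{2m}/2$. The absolute values of the coefficients of $p^2$ sum to at most $(2R\sqrt N)^{2m}$, and only moments of degree at most $2m$ are needed. The accuracy in (8) therefore ensures that $\hat a$ is within $s$ of the true mean. After adding $(s^2/2N)I$ to the symmetrized plug-in estimate of $\Sigma$, it also ensures

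$$\Sigma\preceq\hat\Sigma\preceq\Sigma+(s^2/N)I .$$

*Size of $e$.* We have $|p(a_{c'})|\le(2R)^m$ for all $c'$. So at a relevant node, (7) shows that $w_p$ puts mass at most $s^2$ on the classes far from $c$. Hence $\mathbb E_{w_p}|a_{c'}-a_c|^2\le\rho^2+4s^2$, and $\operatorname{tr}\hat\Sigma\le\rho^2+6s^2$. By Lemma 3,

$$\|e\|_2^2\le K(2\rho^2+13s^2)\le3K\rho^2=\delta^2 .$$

*Descent.* Suppose that the hint at a relevant node is not good for $c$. Then its exceptional set has mass greater than $\beta$. For $x$ in this set, let $p'$ be the product of $p$ and the corresponding affine form. Then $p'(a_c)^2\ge s^2p(a_c)^2$, and

$$\frac{w_{p'}(c)}{w_p(c)}=\frac{\big((a_c-\hat a)\cdot f(x)\big)^2}{f(x)^\top\Sigma f(x)}>K .$$

The sample for that level contains such an $x$, except with probability $1/(1000mNt_{\max})$. We may therefore descend through relevant nodes, multiplying the weight of $c$ by more than $K$ at each step.

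The root is relevant and gives $c$ weight at least $1/(2N)$. If none of the $m$ hints along this path were good, a further multiplication at the last level would give $c$ weight greater than $K^m/(2N)=2$. This is impossible. ∎

*Proof of Theorem 1.* Apply Lemma 8 to every reference, and pool the hints. After adjusting the constants in the sample sizes, with high probability the list contains a good hint for every class. It takes time $O_\gamma(1)\,(nT/\tau)^{O(1/\gamma^2)}$ to produce, apart from a factor $\alpha^{-2}$ for reading the groups. That factor does not affect the size of the list. Proposition 6 completes the proof. ∎

## C Calculations for the Example in Section 3

We prove Theorem 2. Fix an integer $t$ with $2\le t\le\sqrt{\log N}/50$, and put

$$b=60t,\qquad m=\lceil N^{1/(5t)}\rceil,\qquad E=N^{1/(20t)}.$$

The bound on $t$ gives $4^b\le E$ and $E\ge2^{2.5\sqrt{\log N}}$. Also $\sqrt m\ge E^2$.

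**The visible part.** Let $\mathcal Z=([m]\times\{\pm1\})^b$, so that $|\mathcal Z|\le N^{13}$. For $u\in\{\pm1\}^{b\times m}$ and $z=((i_j,\sigma_j))_{j\le b}\in\mathcal Z$, define

$$\pi_u(z)=\frac1b\Big(\sum_{j=1}^b\sigma_ju_{j,i_j}\Big)^2 .$$

Under the uniform measure on $\mathcal Z$, this is a probability density, bounded by $b$ and with second moment at most $3$.

Choose vectors $v_c\in\{\pm1\}^{b\times m}$ whose coordinates are uniform and $2t$-wise independent when $c$ is uniform. To do so, let $g=\lfloor\log N/(2t)\rfloor$, so that $bm\le N^{1/(4t)}\le2^g$. Evaluate each polynomial of degree less than $2t$ over $\mathbb F_{2^g}$ at $bm$ distinct points, and keep one bit of each value. The number of these polynomials divides $N$, so we can repeat each vector equally often.

**Lemma 9 (Dense sets contain zeros).** *If $S\subseteq\mathcal Z$ has density at least $N^{-3}$, then a uniform $u$ has $\pi_u>0$ throughout $S$ with probability at most $e^{-E}$.*

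*Proof.* We use a density restoration argument, as in Göös et al. (2016). Fix the most common sign pattern in $S$. The corresponding index tuples form a set $I\subseteq[m]^b$ of density at least $N^{-3}\ge m^{-15t}$.

Choose a largest $F\subseteq[b]$ on which at least an $m^{-|F|/2}$ fraction of $I$ agree, and let $I'$ be such a subfamily with all its members included. Counting gives $m^{b-15t-|F|/2}\le m^{b-|F|}$, so $|F|\le30t=b/2$.

By maximality, for $j\notin F$, each value of $i_j$ occurs in less than an $m^{-1/2}$ fraction of $I'$. A greedy choice thus gives at least $\sqrt m/b$ tuples in $I'$ that differ pairwise in every coordinate outside $F$.

Condition on the bits of $u$ that these tuples share. As $b$ is even and $|F|\le b/2$, each tuple has signed sum zero with probability at least $2^{-b}$. These events are independent. The probability that none occurs is at most $\exp(-\sqrt m/(b2^b))\le e^{-E}$. ∎

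**The keys.** Let $\mathcal K$ be a set of $\lceil e^{E/2}\rceil$ keys, and draw independent uniform vectors $u_s$ for $s\in\mathcal K$. Write $\pi_{s,c}=\pi_{u_s\odot v_c}$, where $\odot$ is the coordinatewise product. Call $s$ *consistent with $S$* if, for some $c$, $\pi_{s,c}>0$ throughout $S$.

Fix $S$ of density at least $N^{-3}$. By Lemma 9, more than $|\mathcal Z|$ keys are consistent with $S$ with probability at most

$$\big(|\mathcal K|Ne^{-E}\big)^{|\mathcal Z|+1}\le2^{-|\mathcal Z|-1}.$$

By a union bound over $S$, we can fix the vectors $u_s$ so that every such $S$ has at most $|\mathcal Z|$ consistent keys.

**The oracle and the instance.** Identify the classes with $\mathbb Z_N$. The oracle has two parts. The first is a fixed table that lists the consistent keys for each $S$ of density at least $N^{-3}$. The second is a uniformly random function $H:\mathcal K\times\{0,1\}^N\to\mathbb Z_N$.

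Choose the secret key $s$ uniformly. An input of class $c$ is

$$x=(z,r,w),\qquad z\sim\pi_{s,c},\qquad r\text{ uniform in }\{0,1\}^N,\qquad w=H(s,r)+c .$$

The class supports are disjoint.

**The weak learner.** Let $\tau=1/(8|\mathcal Z|)$, and let $P$ be an $N^2$-smooth task with positive class $c$. For each $z$, query $P(z,y=+1)$. Let $S$ be the set of $z$ whose answer exceeds $\tau$.

Every $z\in S$ has $\pi_{s,c}(z)>0$, so $s$ is consistent with $S$. Also $P(z\notin S,y=+1)\le2\tau|\mathcal Z|=1/4$, so $P(S\mid+1)\ge1/2$. By smoothness, $S$ has density at least $1/(2bN^2)\ge N^{-3}$. The table therefore returns a list of at most $|\mathcal Z|$ keys that includes $s$.

For each listed key $s'$ and each class $c'$, query the correlation of $y$ with $2\cdot\mathbf 1[w-H(s',r)=c']-1$. Return the function with the largest answer. The pair $(s,c)$ has correlation $1$, so the output has correlation at least $1-2\tau\ge\tau$. Both $T$ and $1/\tau$ are $N^{O(1)}$, with an exponent independent of $t$.

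**What a tuple reveals.** Let $p_s$ be the density of the visible part $(z,z^+,z^-_{1:k})$ of a tuple, and put $\theta=2k\alpha^2/(N-1)^2$.

**Lemma 10 (Indistinguishability).** *If $\alpha=0$ or $k\le t-2$, then $p_s$ does not depend on $s$. If $\theta\le1/2$, any two of the laws $p_s$ are within total variation distance $5\theta^{(t-1)/2}$.*

*Proof.* Pairwise independence of the coordinates of $v_c$ gives $\mathbb E_c\pi_{s,c}=1$. So, given $c$, the visible part of a negative has density $1-\frac{\alpha}{N-1}(\pi_{s,c}-1)$. Therefore

$$p_s=\sum_{I\subseteq[k]}\Big(\frac{-\alpha}{N-1}\Big)^{|I|}\,\mathbb E_c\Big[\pi_{s,c}(z)\,\pi_{s,c}(z^+)\prod_{i\in I}\big(\pi_{s,c}(z_i^-)-1\big)\Big].$$

The expression in brackets has degree at most $2(|I|+2)$ in $u_s\odot v_c$. By $2t$-wise independence, the terms with $|I|\le t-2$ do not depend on $s$. This proves the first claim.

The term indexed by $I$ has mean zero in each $z_i^-$ with $i\in I$, and does not involve the other negatives. So distinct terms are orthogonal under the uniform measure. By Jensen's inequality, the sum of the remaining terms has squared $L^2$ norm at most

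$$\sum_{j\ge t-1}\binom kj\Big(\frac{\alpha}{N-1}\Big)^{2j}\,9\cdot2^j\le9\sum_{j\ge t-1}\theta^j\le18\,\theta^{t-1}.$$

The second claim follows from the triangle inequality and Cauchy–Schwarz. ∎

**The key is not found.** Let $\Delta$ be the bound on total variation from Lemma 10, and suppose that

$$1\le M\le10^{-3}\min\{|\mathcal K|,1/\Delta\}.\tag{9}$$

The negatives of a tuple are exchangeable. We may therefore give an algorithm of running time $M$ exactly $M$ tuples, each with $\min(k,M)$ negatives. The anchor of one further tuple serves as a test input $x$.

Let $H'$ be $H$ with the row $H(s,\cdot)$ resampled independently. Run the algorithm on the same data and with the same coins, but with $H'$ in both training and evaluation. Call the resulting function $f'$. Unless this run queries row $s$, we have $f(x)=f'(x)$.

The strings $r$ in the data are distinct, except with probability $(M+2)^42^{-N}$. When they are distinct, the coordinates $w$ are uniform and independent of $s$, $H'$ and the visible parts. By Lemma 10, the joint law of $s$ and the run's view is then close to a law under which they are independent. The run makes at most $2M$ queries, so

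$$\Pr[f(x)\ne f'(x)]\le\frac{2M}{|\mathcal K|}+(M+1)\Delta+(M+2)^42^{-N}\le0.005 .$$

By Markov's inequality, with probability at least $0.95$ the functions $f$ and $f'$ agree on a set of $\mathcal D$-mass at least $0.9$.

**Every linear classifier fails.** Condition on $s$, $H'$, the training data and the coins. This fixes $f'$. The values $H(s,r)$ at strings $r$ not seen in training remain independent and uniform.

Fix any classifier on $\mathcal X$. Its accuracy is the average over $r$ of variables in $[0,1]$, each depending only on $H(s,r)$. For an unseen $r$, averaging over $H(s,r)$ makes $w$ independent of $(z,c)$. Since $\pi_{s,c}\le b$, the corresponding variable has mean at most $b/N$. The seen strings form a vanishing fraction of $\{0,1\}^N$. By Hoeffding's inequality, the accuracy exceeds $0.2$ with probability at most $\exp(-2^N/100)$.

The dimension of $f'$ is at most $M$. A linear classifier on $f'$, with ties broken by a fixed rule, is determined by the signs of at most $N^2|\mathcal X|$ linear forms in $NM$ variables. Since $|\mathcal X|=2^{O(N)}$, the standard bound for hyperplane arrangements gives $\exp(O(N^2M))$ distinct classifiers. As $M\le2^{N/2}$, a union bound shows that all of them have accuracy at most $0.2$, with probability at least $0.99$.

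Hence, with probability at least $0.9$, every linear classifier on $f$ has accuracy at most $0.3$.

**Choice of $t$.** For (a), take $t=2$, and for (b), take $t=k+2$. In both cases $\Delta=0$, so (9) permits $M=\exp(\Omega(N^{1/(20t)}))$.

For (c), take $t=\lfloor\sqrt{\log N}/50\rfloor$. Then $\theta\le8N^{-\gamma}$, so $\Delta\le N^{-\Omega(\gamma\sqrt{\log N})}$. Also $|\mathcal K|=\exp\big(2^{\Omega(\sqrt{\log N})}\big)$, which exceeds $N^{\sqrt{\log N}}$. So (9) permits $M=N^{\Omega(\gamma\sqrt{\log N})}$. This completes the proof of Theorem 2. ∎
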